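# The Price of an Unknown Budget in Multi-Logger Off-Policy Evaluation and Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to buy off-policy evaluation data from several logging policies when the final budget is unknown and prices depend on the counts already bought. With fixed prices and no existing data, the same sampling fractions are optimal at every budget. Rising prices, finite supplies or an existing log destroy this property. We show that the resulting loss is nevertheless bounded by a small universal constant. For any loggers, target policies and nondecreasing prices, an explicit sequence of allocations has worst-target variance at most $1.22$ times the known-budget optimum, at all budgets simultaneously. No rule can guarantee a factor below $2/\sqrt3\approx1.155$, even with adaptive purchases and arbitrary estimators. The exact worst-case factor of greedy purchasing is $e/(e-1)\approx1.582$. The upper bound survives estimation of the reward moments and holds for every concave design criterion. In particular, the rows of any design matrix can be ordered so that every sufficiently long prefix is more than 81% efficient under a chosen information function.

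## 1 Introduction

A contextual-bandit policy is usually assessed before deployment, using data that other policies generated. When several such loggers sell observations, the analyst must decide how many to buy from each. Biswas and Zhu (2026) formulated this as a design problem and proved that a greedy rule converges to the allocation with the smallest worst-target variance. A main attraction of their rule is that it needs no declared budget, so it can be interrupted at little cost.

This property comes from scale invariance. With fixed prices and no existing data, doubling the budget doubles the optimal counts. Biswas and Zhu leave open the case in which prices depend on the counts already purchased.

The obstacle in that case concerns every algorithm. A small budget may be best spent on a cheap logger that fills the gaps of an existing log, while a large budget is best spent entirely on another logger. Purchases cannot be returned, so no sequence is optimal for both. The basic question is therefore how much accuracy must be lost by not knowing the budget, and whether the loss grows with the number of loggers, the spread of prices or the weakness of overlap.

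We make four contributions. First, we show that the loss is bounded independently of all these quantities. The worst-case variance ratio of the best sequence lies between $2/\sqrt3$ and $1.22$, which is an increase in standard error of between 7.4% and 10.5%. The upper bound is attained by a rule that we call *Window Averaging*. Second, we prove statistical versions of both bounds for unknown reward distributions. Third, we extend the analysis of greedy purchasing to variable prices and find its exact ratio, $e/(e-1)$. Fourth, we obtain nested, nearly efficient subsamples for the classical design criteria. We do not determine the exact constant within $[2/\sqrt3,\,1.22]$.

### 1.1 Related Work

Agarwal et al. (2017) and Kallus et al. (2021) analyze evaluation from several loggers with given sample sizes, and the efficiency bound of the latter is our criterion. Allocations for a declared budget appear in He and Owen (2014) and Harding et al. (2026). Tucker and Joachims (2023) design a policy that augments an existing log. Here one sequence of purchases must compete with all known-budget optima at once. For Gaussian information sources, Liang et al. (2022) give conditions under which these optima are nested. Our results cover the case in which they are not.

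A second line of work is incremental maximization of set functions (Bernstein et al., 2017). For monotone submodular functions, greedy selection has ratio $e/(e-1)$ (Nemhauser et al., 1978). The closest result to ours is that of Bienkowski et al. (2026), who improve this to $1.373$ and prove a lower bound of $5/4$. Statistical precision is concave but generally not submodular, because loggers can be complements. Our upper bound lies below their lower bound, so the two problems have different answers.

Our construction builds on two ideas from approximation algorithms. Geometric scales with a continuously varying offset are used in online bidding (Chrobak et al., 2008). Comparisons that preserve a Lagrange multiplier go back to Jain and Vazirani (2001), and Lin et al. (2010) use them in incremental problems. We apply the geometric scale to the shadow price of the budget, which reduces the analysis to one scalar inequality.

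Finally, nearly optimal subsamples of a specified size are constructed by Pronzato and Wang (2020), Allen-Zhu et al. (2021) and Yang et al. (2026). Their subsamples for different sizes need not be nested. Section 5 gives a single ordering for all large sizes.

## 2 Preliminaries

### 2.1 Problem Setup

There are $K$ loggers $\mu_k(a\mid x)$ on a finite action set. An observation from logger $k$ consists of $X\sim P_X$, $A\sim\mu_k(\cdot\mid X)$ and a reward $R$ with conditional mean $q(X,A)$ and variance $\sigma^2(X,A)$. For target policies $\pi_1,\dots,\pi_M$, put $q_j(x)=\sum_a\pi_j(a\mid x)q(x,a)$. The estimands are $J_j=\mathbb E_Xq_j(X)$. Let $\mathcal S$ be the set of pairs $(x,a)$ used by some target.

**Assumption 1.** The loggers and prices are known, and $|R|\le R_{\max}$. The $i$th observation from logger $k$ costs $c_{k,i}\in[0,\infty]$. For each $k$, this sequence is nondecreasing in $i$ and not identically zero.

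An infinite price represents an exhausted supply. An existing log from a retired logger has price zero up to its size and infinite price afterwards.

Let $C_k$ be the piecewise linear interpolation of $n\mapsto\sum_{i\le n}c_{k,i}$, and put $C(z)=\sum_kC_k(z_k)$ for $z\in\mathbb R_+^K$. Each $C_k$ is convex, nondecreasing and lower semicontinuous, with $C_k(0)=0$. The sets $\{C\le B\}$ are compact.

An *anytime rule* chooses loggers one at a time, using past observations and possibly external randomness, without knowing the budget. Its sample at budget $B$ is its longest initial sequence of purchases that costs at most $B$. The deterministic, continuous counterpart is a *path*: a coordinatewise nondecreasing map $B\mapsto z(B)\in\mathbb R_+^K$ with $C(z(B))\le B$.

### 2.2 Known Budget

Write $V_j=\operatorname{Var}q_j(X)$, $W_j=\pi_j^2\sigma^2$ and $\boldsymbol\mu=(\mu_1,\dots,\mu_K)^\top$. We exclude targets for which $V_j$ and $W_j$ both vanish. At counts $z$, the efficiency bound of Kallus et al. (2021) and its worst case over targets are

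$$
\mathcal G_j(z)=\frac{V_j}{\mathbf 1^\top z}+\mathbb E_X\sum_a\frac{W_j(X,a)}{\boldsymbol\mu(X,a)^\top z},\qquad \mathcal G(z)=\max_j\mathcal G_j(z), \tag{2.1}
$$

with $0/0=0$. Our benchmark is $\mathcal G^\star(B)=\min\{\mathcal G(z):C(z)\le B\}$. The *price of an unknown budget* is

$$
\Gamma^\star=\sup_{\text{instances}}\ \inf_{\text{paths}}\ \sup_{B:\ \mathcal G^\star(B)<\infty}\ \frac{\mathcal G(z(B))}{\mathcal G^\star(B)} .
$$

All our lower bounds use the following *matrix instances*. Given a nonnegative matrix $(a_{ik})$, take a single context and set $\mu_k(i)=\gamma a_{ik}$ for a small $\gamma>0$. The remaining probability goes to an extra action, and target $i$ always plays action $i$. Then

$$
\mathcal G_i(z)=\frac{\sigma_i^2}{\gamma D_i(z)},\qquad D_i(z)=\sum_ka_{ik}z_k .
$$

The variances are equal unless stated otherwise. In these instances logger $0$ is an existing log of size $n$, and the other loggers have fixed prices.

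**Example 2.1.** Let $D_1=z_1+2z_2$ and $D_2=z_0+z_2$, and let loggers 1 and 2 have prices 1 and 3. At budget $n$, the optimum buys only from logger 1 and has $\min_iD_i=n$. At budget $3n$, it buys only from logger 2 and has $\min_iD_i=2n$. A path with $z_1(n)=xn$ attains at most the fractions $1-(1-x)/3$ and $1-x/6$ of these values. One of the two is at most $8/9$.

## 3 Methodology

Section 3.1 identifies the property of the criterion that we use. Section 3.2 constructs the path, and Section 3.3 turns it into a rule for unknown reward distributions. Proofs are in the appendices.

### 3.1 Design Criterion

Call $F:\mathbb R_+^K\to[0,\infty)$ a *precision function* if it is concave, coordinatewise nondecreasing and upper semicontinuous.

**Lemma 3.1.** $F=1/\mathcal G$ is a precision function.

For any precision function, let

$$
v(B)=\max\{F(z):C(z)\le B\}.
$$

The function $v$ is concave and nondecreasing. Compactness and semicontinuity make it continuous at zero as well. The set of maximizers is compact and has a closed graph in $B$, so we may fix a Borel selection $z^\star(B)$. Nothing is assumed about how these designs relate across budgets.

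### 3.2 Selection Rule

Fix an arbitrarily large horizon $\bar B$, and let $f$ be the right derivative of $v$ on $(0,\bar B)$. If $f\equiv0$, the constant path $z^\star(0)$ is optimal, and we set this case aside. Put $\beta=1.15$. For $\ell\in\mathbb R$ define

$$
\lambda(\ell)=e^{-\ell/\beta},\qquad t(\ell)=\operatorname{Leb}\{b\in(0,\bar B):f(b)>\lambda(\ell)\}.
$$

The design $z^\star(t(\ell))$ maximizes $F-\lambda(\ell)C$ subject to $C\le\bar B$. Thus $\lambda(\ell)$ is a shadow price of money, and it falls as $\ell$ grows.

Window Averaging holds enough data to contain the average of these designs over a sliding window:

$$
Z(\ell)=\sup_{\ell'\le\ell}\int_{\ell'-1}^{\ell'}z^\star(t(s))\,ds,\qquad T(\ell)=\int_{-\infty}^{\ell}t(s)\,ds. \tag{3.1}
$$

The supremum is coordinatewise. For $0<B\le\bar B$, the path is

$$
z(B)=Z(\ell),\qquad\text{where }\ell\text{ solves }T(\ell)=B. \tag{3.2}
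$$

The constant $\beta$ balances two losses. A window covering a wide range of shadow prices mixes in designs meant for very different budgets. A narrow window follows the optimum closely, but pays for many designs that it later abandons. With fixed prices and no existing data, (3.2) is exactly optimal for $F=1/\mathcal G$.

### 3.3 Algorithm

**Algorithm 1** (Window Averaging with a pilot sample). The inputs are integers $n_0$ and $n_1>2n_0$ with $B_0=C(n_1\mathbf 1)<\infty$.

1. Buy $n_0$ observations from each logger. Fit $\widehat q$ and $\widehat\sigma^2$, truncated to $[-R_{\max},R_{\max}]$ and $[0,R_{\max}^2]$.
2. Buy $n_0$ more from each logger. Form $\widehat{\mathcal G}$ from (2.1), using $\widehat q$, $\widehat\sigma^2$ and the empirical distribution of these new contexts. Steps 1 and 2 are the pilot.
3. Compute the path $\widehat z$ in (3.2) for $F=1/\widehat{\mathcal G}$.
4. As $B>B_0$ increases, keep the counts at $N_k(B)=\max\{n_1,\lfloor\widehat z_k(B-B_0)\rfloor\}$.

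**Final estimation.** Let $\widetilde N=N(B)-2n_0\mathbf 1$, $\widetilde n=\mathbf 1^\top\widetilde N$ and $m=\boldsymbol\mu^\top\widetilde N/\widetilde n$. Summing over the corresponding observations after the pilot, report the pooled estimator

$$
\widehat J_{B,j}=\frac1{\widetilde n}\sum_i\left[\widehat q_j(X_i)+\frac{\pi_j(A_i\mid X_i)}{m(A_i\mid X_i)}\{R_i-\widehat q(X_i,A_i)\}\right]. \tag{3.3}
$$

## 4 Theory

We first bound $\Gamma^\star$. We then pass to mean squared error under unknown reward distributions, and finally compare with greedy purchasing.

### 4.1 Efficiency at Every Budget

Our main result needs no overlap, curvature or uniqueness condition.

**Theorem 4.1.**

(i) For every precision function and all prices satisfying Assumption 1, (3.2) is a path, and
$$
F(z(B))-v(0)\ \ge\ \frac{v(B)-v(0)}{1.22}\qquad\text{for all }0<B\le\bar B .
$$
In particular $F(z(B))\ge v(B)/1.22$. A path with this guarantee also exists on all of $(0,\infty)$.

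(ii) For every $\varepsilon>0$ there is a matrix instance in which every path has $\mathcal G(z(B))\ge(2/\sqrt3-\varepsilon)\mathcal G^\star(B)$ at some budget.

Consequently, $2/\sqrt3\le\Gamma^\star\le1.22$.

Part (i) bounds the precision gained beyond the free data, so it remains informative when the existing log is large.

When there is only a planned budget and one fallback, the constant can be found exactly.

**Proposition 4.1.** For any two budgets $0<B_1<B_2$, some path has $F(z(B_i))\ge\frac89v(B_i)$ for $i=1,2$. By Example 2.1, the constant $8/9$ is best possible.

### 4.2 Unknown Reward Distributions

To learn the criterion, we use two further conditions.

**Assumption 2.** There are $\sigma_0,\underline\mu>0$ such that, on $\mathcal S$, we have $\sigma^2\ge\sigma_0^2$, each $\mu_k$ is either zero or at least $\underline\mu$, and some $\mu_k$ is positive.

**Assumption 3.** As $n_0\to\infty$, $\ \mathbb E_X\sum_a\mathbf 1_{\mathcal S}\{(\widehat q-q)^2+|\widehat\sigma^2-\sigma^2|\}\to0$ in probability.

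Assumption 2 allows deterministic loggers and does not restrict the pooled coverage of the optimal designs. Assumption 3 requires no rate.

**Theorem 4.2.** Suppose Assumptions 1–3 hold and fix $\varepsilon\in(0,1)$. There is an $n_0$, depending on neither the prices nor the budget, with the following property. If $n_1\ge(2n_0+1)/\varepsilon$, then with probability at least $1-\varepsilon$ over the pilot, for all $B_0<B\le\bar B$, Algorithm 1 spends at most $B$ and

$$
\max_j\mathbb E\big[(\widehat J_{B,j}-J_j)^2\mid\text{pilot}\big]\le1.22\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^2\frac{B}{B-B_0}\,\mathcal G^\star(B).
$$

If the budget is declared and Step 3 uses the plug-in optimum, the same proof gives the factor $1$ in place of $1.22$. The next theorem shows that without a declared budget, neither adaptivity nor a different estimator recovers that factor.

**Theorem 4.3.** For every $\varepsilon>0$ there is a matrix instance with the following property for all sufficiently large log sizes $n$. For every anytime rule and all estimators $\widehat J_{B,j}$, there are Bernoulli rewards with means in $[1/4,3/4]$, a budget $B\ge n$ and a target $j$ such that

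$$
\mathbb E(\widehat J_{B,j}-J_j)^2\ge(2/\sqrt3-\varepsilon)\,\mathcal G^\star(B).
$$

These instances satisfy Assumption 2, and $B_0/B\to0$ as $n\to\infty$. The two theorems therefore apply in the same regime.

### 4.3 Greedy Purchasing

Adaptive Greedy (Biswas and Zhu, 2026) buys from the logger with the largest variance reduction per unit cost. We study its continuous idealization, with known moments, no smoothing and current marginal prices.

Call a Lipschitz path on $[0,\bar B]$ *greedy* if it satisfies three conditions:

- $z(0)$ consists of all free observations.
- $C(z(B))=B$ for every $B$.
- For almost every $B$, there is a supergradient $g$ of $F$ at $z(B)$ such that $\dot z_k(B)>0$ only for loggers maximizing $g_k/p_k$. Here $p_k$ is the right derivative of $C_k$ at $z_k(B)$.

**Theorem 4.4.** Every greedy path satisfies $F(z(B))\ge(1-1/e)\,v(B)$ at every budget. For every $\varepsilon>0$ there is a matrix instance in which greedy paths exist, and each has $\mathcal G(z(n))\ge\{e/(e-1)-\varepsilon\}\mathcal G^\star(n)$.

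Thus greedy purchasing keeps a universal guarantee under variable prices. However, a single existing log can raise its variance 58% above the benchmark, while Window Averaging is always within 22%.

## 5 Application to Subdata Selection

Theorem 4.1 applies to any concave criterion, including criteria with prior information. Consider choosing a subsample from $K$ candidates with positive semidefinite $d\times d$ information matrices $A_1,\dots,A_K$. In linear regression, $A_i=x_ix_i^\top$.

Let $\phi$ be an information function in the sense of Pukelsheim (2006). That is, $\phi$ is nonnegative, concave, positively homogeneous and upper semicontinuous, and hence monotone in the Loewner order. Examples are $(\det A)^{1/d}$, $1/\operatorname{tr}A^{-1}$ and $\lambda_{\min}(A)$, which give D-, A- and E-optimality.

**Theorem 5.1.** For every $\varepsilon\in(0,1/10]$, the candidates can be ordered so that, for all $m$ with $3d\varepsilon^{-4}\log(4d/\varepsilon)\le m\le K$,

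$$
\phi\Big(\sum_{i\le m}A_{(i)}\Big)\ \ge\ \frac{1-5\varepsilon}{1.22}\ \max_{|S|=m}\phi\Big(\sum_{i\in S}A_i\Big).
$$

For $\phi=\lambda_{\min}$, no constant above $\sqrt3/2$ can be guaranteed, whatever threshold on $m$ is imposed as a function of $d$.

The threshold does not depend on the number of candidates or on their conditioning. For a chosen criterion, a data set can therefore be ranked once, and any long enough prefix used later.

## 6 Discussion

Under nondecreasing prices, not knowing the budget costs at most 22% in variance, and can cost more than 15%. The upper bound rests only on concavity of precision, which is why it extends from off-policy evaluation to classical optimal design.

Some restriction on prices is necessary. Take two identical loggers. The first charges $1$ for its first observation and $\varepsilon$ thereafter, and the second charges $2$ and then $\varepsilon^2$. To have any data at budget $3/2$, a deterministic rule must open the first. It then cannot open the second by budget $5/2$, and its variance there exceeds the optimum by a factor of order $1/\varepsilon$.

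Two questions remain open. The first is the exact value of $\Gamma^\star$. We conjecture that it is $2/\sqrt3$, but have not proved this. The second concerns price schedules that are revealed only as purchases are made. Greedy paths need only current prices, whereas Window Averaging uses the schedules in advance, and we do not know the best ratio without them.

## References

Agarwal, A., Basu, S., Schnabel, T., and Joachims, T. (2017). Effective evaluation using logged bandit feedback from multiple loggers. *KDD*.

Allen-Zhu, Z., Li, Y., Singh, A., and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 186.

Bernstein, A., Disser, Y., and Groß, M. (2017). General bounds for incremental maximization. arXiv:1705.10253.

Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y., and Lutz, A. (2026). Incremental submodular maximization: better than greedy. arXiv:2606.28558.

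Biswas, A., and Zhu, R. (2026). Adaptive budgeted data acquisition for robust off-policy evaluation from multiple loggers. arXiv:2611.10095.

Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica*, 50.

Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Harding, M. O., Singh, V., and Kandasamy, K. (2026). Learning from biased and costly data sources: minimax-optimal data collection under a budget. arXiv:2602.17894.

He, H. Y., and Owen, A. B. (2014). Optimal mixture weights in multiple importance sampling. arXiv:1411.3954.

Jain, K., and Vazirani, V. V. (2001). Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48.

Kallus, N., Saito, Y., and Uehara, M. (2021). Optimal off-policy evaluation from multiple logging policies. *ICML*.

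Liang, A., Mu, X., and Syrgkanis, V. (2022). Dynamically aggregating diverse information. *Econometrica*, 90.

Lin, G., Nagarajan, C., Rajaraman, R., and Williamson, D. P. (2010). A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14.

Pronzato, L., and Wang, H. (2020). Sequential online subsampling for thinning experimental designs. arXiv:2004.00792.

Pukelsheim, F. (2006). *Optimal Design of Experiments*. SIAM.

Spielman, D. A., and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Tucker, A. D., and Joachims, T. (2023). Variance-minimizing augmentation logging for counterfactual evaluation in contextual bandits. *WSDM*.

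Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T., and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.

## A1 Proof of Lemma 3.1

We can write $\mathcal G_j(z)=\int L_\xi(z)^{-1}\nu(d\xi)$, where $\nu$ is a finite nonzero measure and each $L_\xi$ is a linear form with coefficients in $[0,1]$. We claim that

$$
\frac1{\mathcal G_j(z)}=\inf\Big\{\int h^2L_\xi(z)\,d\nu:\ h\ge0\text{ bounded},\ \int h\,d\nu=1\Big\}.
$$

The Cauchy–Schwarz inequality gives "$\le$". For the reverse, take $h$ proportional to $h_N=\min\{N,1/L_\xi(z)\}$. The integral is then at most $1/\int h_N\,d\nu$, which tends to $1/\mathcal G_j(z)$. Hence $F=\min_j1/\mathcal G_j$ is an infimum of linear forms with nonnegative coefficients, and so is a precision function. ∎

## A2 Proofs for Section 4.1

### A2.1 Proof of Theorem 4.1(i)

Put $\rho=1/1.22$ and $\delta=1-\rho=11/61$. We first prove the scalar inequality.

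**Lemma A2.1.** For $x\ge0$ and $y=\beta\log\max\{x,1\}$,
$$
x\min\{1,y\}-y\ \ge\ (\rho x-1)_+ .
$$

*Proof.* If $x\le1$, both sides vanish.

If $0<y\le1$, the left side is $y(x-1)\ge0$. With $u=\log x$, its excess over $\rho x-1$ is
$$
x\{\delta-(1-e^{-u})(1-\beta u)\}.
$$
Since $1-e^{-u}\le u/(1+u/2)$, it suffices that $\beta u^2-(1-\delta/2)u+\delta\ge0$. This holds because $(1-\delta/2)^2<0.828<0.829<4\beta\delta$.

If $y>1$, then $\rho x>1$ and the excess is $\delta x+1-\beta\log x$. This is minimized at $x=\beta/\delta$. The minimum is nonnegative because $\beta e^{-1-1/\beta}<0.178<\delta$. ∎

*Integral representations.* Fix $\ell$, and write
$$
\lambda=\lambda(\ell),\qquad x(b)=f(b)/\lambda,\qquad y(b)=\beta\log\max\{x(b),1\}.
$$
Since $f$ is nonincreasing,
$$
t(s)=\int_0^{\bar B}\mathbf 1\{f(b)>\lambda(s)\}\,db,\qquad v(t(s))=v(0)+\int_0^{\bar B}f(b)\mathbf 1\{f(b)>\lambda(s)\}\,db .
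$$
For fixed $b$, the set of $s\le\ell$ with $f(b)>\lambda(s)$ is an interval of length $y(b)$ ending at $\ell$. Tonelli's theorem gives

$$
T(\ell)=\int_0^{\bar B}y\,db,\qquad \int_{\ell-1}^{\ell}v(t(s))\,ds=v(0)+\lambda\int_0^{\bar B}x\min\{1,y\}\,db. \tag{A2.1}
$$

As $y\le\beta x$ and $f$ is integrable, $T$ is finite. It is continuous, tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$, and is strictly increasing where positive. So (3.2) is well defined and nondecreasing in $B$.

*Cost.* For each $k$ and $\ell'\le\ell$, Jensen's inequality gives
$$
C_k\Big(\int_{\ell'-1}^{\ell'}z_k^\star(t(s))\,ds\Big)\le\int_{\ell'-1}^{\ell'}C_k\big(z_k^\star(t(s))\big)\,ds\le\int_{-\infty}^{\ell}C_k\big(z_k^\star(t(s))\big)\,ds .
$$
By lower semicontinuity, $C_k(Z_k(\ell))$ obeys the same bound. Summing over $k$ yields $C(Z(\ell))\le T(\ell)$.

*Precision.* Let $B=T(\ell)\le\bar B$. Monotonicity and concavity give $F(Z(\ell))\ge\int_{\ell-1}^\ell v(t(s))\,ds$. By (A2.1) and Lemma A2.1,

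$$
\begin{aligned}
F(z(B))-v(0)-\lambda B&\ge\lambda\int_0^{\bar B}\big(x\min\{1,y\}-y\big)\,db\\
&\ge\int_0^{\bar B}(\rho f-\lambda)_+\,db\\
&\ge\int_0^{B}(\rho f-\lambda)\,db=\rho\{v(B)-v(0)\}-\lambda B .
\end{aligned}
$$

Adding $\lambda B$ proves the guarantee.

*Removing the horizon.* Take the paths for $\bar B=1,2,\dots$, each extended as a constant beyond its horizon. They are monotone and uniformly bounded on bounded intervals. By Helly's selection theorem, a subsequence converges pointwise. Both inequalities pass to the limit, because $C$ is lower semicontinuous and $F$ is upper semicontinuous. ∎

### A2.2 Proof of Theorem 4.1(ii)

Let $w=1+\sqrt3$ and $r=w+2$, so that $(1-1/w)/r=1-\sqrt3/2$. Fix an integer $L$, and consider the matrix instance

$$
D_i(z)=w^{i-1}z_0+\sum_{k=i}^L(w^k-w^{i-1})z_k,\qquad i=1,\dots,L. \tag{A2.2}
$$

Logger $k\ge1$ has price $r^k$. Let $B_i=nr^i$. The design with $z_0=z_i=n$ and no other purchases costs $B_i$, and satisfies

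$$
D_j(z)=n\max\{w^{j-1},w^i\}\ge nw^i\qquad\text{for all }j. \tag{A2.3}
$$

Part (ii) therefore follows from the next lemma by taking $L$ large.

**Lemma A2.2.** If $z^1\le\dots\le z^L$ and $C(z^i)\le B_i$ for all $i$, then some $i$ satisfies $D_i(z^i)\le\rho_Lnw^i$, where
$$
\rho_L=1-(1-1/L)(1-\sqrt3/2).
$$

*Proof.* We first show that, for every integer $m\ge0$,

$$
\sum_{h=0}^m(w^h-1/w)\le(1-1/w)r^m. \tag{A2.4}
$$

There is equality at $m=0$. From $m$ to $m+1$, the left side increases by $e_m=w^{m+1}-1/w$ and the right side by $e_0r^m$. Since $e_{m+1}=we_m+1-1/w\le re_m$, the claim follows by induction.

Put $z^0=0$ and $S_i=C(z^i)$. Consider
$$
\Sigma=\sum_{l=1}^Lw^{-l}D_l(z^l).
$$
Logger $0$ contributes at most $nL/w$. A unit of logger $k\ge1$ added between $z^{i-1}$ and $z^i$ contributes $\sum_{l=i}^k(w^{k-l}-1/w)$, which is an empty sum if $k<i$. By (A2.4), this is at most $(1-1/w)r^{-i}$ times the price of that unit. Hence
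$$
\Sigma\le\frac{nL}w+\Big(1-\frac1w\Big)\sum_{i=1}^Lr^{-i}(S_i-S_{i-1}).
$$
Summation by parts and $S_i\le nr^i$ bound the last sum by $n\{1+(L-1)(1-1/r)\}$. This gives $\Sigma\le nL\rho_L$, so some term of $\Sigma$ is at most $n\rho_L$. ∎

### A2.3 Proof of Proposition 4.1

We may assume $v(B_1)>0$, since otherwise $v\equiv0$. Put $r=B_2/B_1$ and $w=v(B_2)/v(B_1)$. Concavity gives $1\le w\le r$. Write $z^i=z^\star(B_i)$, and for $x\in[0,1]$ set
$$
z(B_1)=xz^1+\frac{1-x}{r}z^2,\qquad z(B_2)=z(B_1)\vee\Big\{\frac xrz^1+\Big(1-\frac xr\Big)z^2\Big\}.
$$
Convexity gives $C(z(B_1))\le B_1$. It also gives $C_k(z_k(B_2))\le xC_k(z^1_k)+(1-x/r)C_k(z_k^2)$ for each $k$, so $C(z(B_2))\le B_2$.

The relative losses of precision are at most $(1-x)a$ and $xb$, where $a=1-w/r$ and $b=(1-1/w)/r$. If $ab=0$, both can be made zero. Otherwise choose $x$ to make both equal to $1/(1/a+1/b)$. By the Cauchy–Schwarz inequality,
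$$
\frac1a+\frac1b=\frac{1}{1-w/r}+\frac{w^2/(w-1)}{w/r}\ge\Big(1+\frac{w}{\sqrt{w-1}}\Big)^2\ge9 .
$$
∎

## A3 Proofs for Section 4.2

### A3.1 Proof of Theorem 4.2

Define the regression error term
$$
\mathcal E_j(z)=\mathbb E_X\sum_a\frac{\pi_j^2(\widehat q-q)^2}{\boldsymbol\mu^\top z}.
$$
We first show that, with probability tending to one as $n_0\to\infty$, for all $j$ and $z\neq0$,

$$
(1-\varepsilon)\mathcal G_j(z)\le\widehat{\mathcal G}_j(z)\le(1+\varepsilon)\mathcal G_j(z),\qquad \mathcal E_j(z)\le\varepsilon\mathcal G_j(z). \tag{A3.1}
$$

This event does not involve the prices or the budget.

For a nonempty set $I$ of loggers, let $\mathcal S_I\subset\mathcal S$ be the set on which exactly these loggers are positive. Put $|z_I|=\sum_{k\in I}z_k$. The second term of (2.1) equals
$$
\sum_I\frac{g_{j,I}(z_I/|z_I|)}{|z_I|},\qquad g_{j,I}(\theta)=\mathbb E_X\sum_a\frac{\mathbf 1_{\mathcal S_I}W_j}{\sum_{k\in I}\theta_k\mu_k}.
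$$
On the simplex, the denominators in $g_{j,I}$ lie in $[\underline\mu,1]$.

If $\mathbb E_X\sum_a\mathbf 1_{\mathcal S_I}\pi_j^2=0$, the $I$-terms of $\mathcal G_j$, $\widehat{\mathcal G}_j$ and $\mathcal E_j$ vanish almost surely. Otherwise Assumption 2 bounds $g_{j,I}$ away from zero. The integrand of its estimate is bounded and Lipschitz in $\theta$, with deterministic constants. Condition on Step 1 and apply Chebyshev's inequality on a finite net of the simplex. Together with Assumption 3, this gives $\sup_\theta|\widehat g_{j,I}/g_{j,I}-1|\to0$ in probability. If $z_I=0$, the true and estimated terms are then both infinite. Assumption 3 also makes the $I$-term of $\mathcal E_j$ uniformly negligible relative to that of $\mathcal G_j$.

Finally, $\widehat V_j\to V_j$ in probability, and $1/\mathbf 1^\top z\le\mathcal G_j(z)/\mathbb E_X\sum_aW_j$. This proves (A3.1). Choose $n_0$ so that it holds with probability at least $1-\varepsilon$, and work on that event.

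Write $\widehat z=\widehat z(B-B_0)$. Since $C_k(N_k)\le C_k(n_1)+C_k(\widehat z_k)$, the total cost is at most $B$. Since $n_1\ge(2n_0+1)/\varepsilon$, we have $\widetilde N\ge(1-\varepsilon)\widehat z$, and every $\widetilde N_k$ is positive.

Given the pilot, the observations in (3.3) are independent and their counts are fixed. Under the mixture $m$, the summand has conditional mean $q_j(X)$ given $X$. Its conditional variance is at most $\sum_a\pi_j^2\{\sigma^2+(\widehat q-q)^2\}/m$. Stratifying by logger preserves the mean and cannot increase the variance. The conditional mean squared error is therefore at most
$$
\mathcal G_j(\widetilde N)+\mathcal E_j(\widetilde N)\le(1+\varepsilon)\mathcal G(\widetilde N).
$$
By homogeneity, (A3.1) and Theorem 4.1(i) applied to $1/\widehat{\mathcal G}$,
$$
\mathcal G(\widetilde N)\le\frac{\widehat{\mathcal G}(\widehat z)}{(1-\varepsilon)^2}\le\frac{1.22(1+\varepsilon)}{(1-\varepsilon)^2}\,\mathcal G^\star(B-B_0).
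$$
Concavity of $v$ gives $\mathcal G^\star(B-B_0)\le\mathcal G^\star(B)B/(B-B_0)$, which completes the proof. ∎

### A3.2 Proof of Theorem 4.3

We use the van Trees inequality (Gill and Levit, 1995). Suppose a scalar parameter in a smooth dominated model has Fisher information $I(\theta)$. Let its prior density be absolutely continuous, vanish at the endpoints of its interval, and have Fisher information $I_0$. Then every estimator has Bayes mean squared error at least $1/\{\mathbb EI(\theta)+I_0\}$.

Take the instance (A2.2) and fix $0<h\le1/4$. Give the Bernoulli means $q_1,\dots,q_L$ independent priors of this kind on $[1/2-h,1/2+h]$, with $I_0<\infty$. For every such $q$, (A2.3) gives
$$
\mathcal G^\star(B_i)\le\frac1{4\gamma nw^i}.
$$

Let $z^i$ be the rule's expected count vector at budget $B_i$, averaged over the prior. These vectors are nondecreasing in $i$ and satisfy $C(z^i)\le B_i$. Choose $i$ as in Lemma A2.2.

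The sample at budget $B_i$ has bounded length, and whether each observation is bought depends only on the past and on external randomness. Hence the expected number of plays of action $i$ is $\gamma D_i(z^i)$. The score for $q_i$ is a martingale, and each play of action $i$ adds conditional variance $1/\{q_i(1-q_i)\}$. The prior-averaged Fisher information is therefore at most $4\gamma\rho_Lnw^i/(1-4h^2)$.

Apply the van Trees inequality conditionally on the other means, and then apply Jensen's inequality. The Bayes risk for $J_i=q_i$ is at least
$$
\Big\{\frac{4\gamma\rho_Lnw^i}{1-4h^2}+I_0\Big\}^{-1}.
$$
Some $q$ in the support has at least this risk. Its ratio to $\mathcal G^\star(B_i)$ is at least
$$
\Big\{\frac{\rho_L}{1-4h^2}+\frac{I_0}{4\gamma n}\Big\}^{-1}.
$$
Choose $L$ large and $h$ small, and then let $n$ be large. ∎

## A4 Proof of Theorem 4.4

*Guarantee.* The argument is a continuous form of that of Nemhauser et al. (1978). Fix a budget $b$ and put $\Phi(B)=F(z(B))$, which is nondecreasing.

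For almost every $B$, the supergradient inequality applied on both sides of $B$ gives $\Phi'(B)=g^\top\dot z$. Differentiating $C(z(B))=B$ from the right gives $\sum_kp_k\dot z_k=1$. Hence $\Phi'(B)=\max_kg_k/p_k$. Since $g\ge0$ and each $C_k$ is convex,

$$
v(b)-\Phi(B)\le\sum_kg_k\{z_k^\star(b)-z_k(B)\}_+\le\Phi'(B)\sum_kp_k\{z_k^\star(b)-z_k(B)\}_+\le b\,\Phi'(B).
$$

Exhausted loggers contribute nothing to these sums. If $\Phi(b)<v(b)$, the function $\log\{v(b)-\Phi(B)\}$ is nonincreasing on $[0,b]$, with derivative at most $-1/b$ almost everywhere. Thus $v(b)-\Phi(b)\le v(b)/e$.

*Tightness.* Measure counts and money in units of $n$, so that $z_0=1$. Put $a_i=(1-1/L)^i$, and take
$$
D_i(z)=(1-a_i)z_0+a_i\sum_{k=i+1}^{L+1}z_k,\qquad i=0,\dots,L,
$$
with prices $1=c_1<\dots<c_{L+1}\le1+1/L$. Normalize so that $F=\min_iD_i$. One unit of logger $L+1$ makes every $D_i$ equal to one, so $v(1)\ge1/(1+1/L)$.

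A greedy path exists: buy $1/L$ from each of loggers $1,\dots,L$ in turn, and then continue with logger $L+1$. While logger $i+1$ is bought, $D_i$ is minimal by Bernoulli's inequality, and this logger is the cheapest one that raises $D_i$.

Now consider any greedy path. Each supergradient satisfies $g_k\ge\sum_{i<k}\omega_ia_i$, with equality when $z_k>0$, for a probability vector $\omega$ supported on the minimal $D_i$. Also $g_{L+1}>0$, and $\dot z_k>0$ implies $z_k>0$ at almost every budget. Logger $k+1$ costs more than logger $k$, so it can be bought only when $\omega_k>0$. In that case $F=D_k\ge1-a_k$.

It follows that when $F$ first reaches $1-a_i$, for $1\le i\le L$, no logger beyond $i$ has been bought. At that moment
$$
1-a_i\le D_{i-1}=1-a_{i-1}+a_{i-1}z_i,
$$
so $z_i\ge1/L$. Reaching $1-a_L$ therefore costs at least one unit of money, and $F(z(1))\le1-a_L$. Since $a_L\to1/e$, the claim follows by taking $L$ large. ∎

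## A5 Proof of Theorem 5.1

Apply Theorem 4.1(i) to $F(z)=\phi(\sum_iz_iA_i)$, with one unit of each candidate available at price one. We round the resulting path by leverage sampling (Spielman and Srivastava, 2011), using the same random numbers at all scales.

We need the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite matrices of dimension at most $d$ have norms at most $\theta$, and their expected sum is the identity. Then the smallest eigenvalue of their sum is below $1-\varepsilon$ with probability at most $d\exp\{-\varepsilon^2/(2\theta)\}$.

Put $\Lambda=\log(4d/\varepsilon)$. For $s=0,1,\dots$, define
$$
b_s=2d\varepsilon^{-4}\Lambda(1+\varepsilon)^s,\qquad \theta_s=\frac{d}{\varepsilon^2b_s},\qquad z^s=z(b_s),\qquad H_s=\sum_iz_i^sA_i .
$$
With $H_s^+$ the pseudoinverse and $U_i$ independent and uniform on $(0,1)$, let
$$
p_i^s=\min\Big\{1,\ z_i^s\Big(1+\frac{\operatorname{tr}(H_s^+A_i)}{\theta_s}\Big)\Big\},\qquad S_s=\Big\{i:U_i\le\max_{s'\le s}p_i^{s'}\Big\}.
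$$
The sets $S_s$ are nested.

*Size.* The path is monotone and $\sum_iz_i^s\operatorname{tr}(H_s^+A_i)\le d$. Hence
$$
\mathbb E|S_s|\le b_s+\varepsilon^2\sum_{s'\le s}b_{s'}\le(1+2\varepsilon)b_s .
$$
By Chebyshev's inequality, $|S_s|>(1+3\varepsilon)b_s$ has probability at most $(1+2\varepsilon)/(\varepsilon^2b_s)$. These probabilities sum to less than $0.1$.

*Information.* Work on the range of $H_s$. For $z_i^s>0$, consider
$$
\mathbf 1\{U_i\le p_i^s\}\,\frac{z_i^s}{p_i^s}\,H_s^{-1/2}A_iH_s^{-1/2}.
$$
The expected sum is the identity. Terms with $p_i^s<1$ have norm at most $\theta_s$. The others are deterministic and can be split into pieces of norm at most $\theta_s$. Since $z_i^s\le p_i^s$, we obtain $\sum_{i\in S_s}A_i\succeq(1-\varepsilon)H_s$, except with probability
$$
d\exp\{-\Lambda(1+\varepsilon)^s\}\le(\varepsilon/4)e^{-\varepsilon s}.
$$
These probabilities sum to less than $0.3$.

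*Ordering.* Fix an outcome on which both properties hold for every $s$. List $S_0$, then $S_1\setminus S_0$, and so on, with any remaining candidates last. Given $m$ above the threshold, take the largest $s$ with $(1+3\varepsilon)b_s\le m$. The first $m$ candidates contain $S_s$, and $b_s\ge(1-4\varepsilon)m$. By concavity of $v$, their information is at least
$$
(1-\varepsilon)F(z^s)\ge\frac{1-\varepsilon}{1.22}\,v(b_s)\ge\frac{1-5\varepsilon}{1.22}\,v(m).
$$
Every subset of size $m$ has information at most $v(m)$, which proves the first claim.

*Limit on the constant.* Let $(a_{ik})$ be the matrix in (A2.2), so that $d=L$. Take one candidate equal to $n\operatorname{diag}(a_{\cdot0})$, and $\lceil B_L\rceil$ copies of $r^{-k}\operatorname{diag}(a_{\cdot k})$ for each $k\ge1$.

The prefixes of lengths $\lfloor B_i\rfloor$ in any ordering correspond to nested allocations of cost at most $B_i$. By Lemma A2.2, one of them has $\lambda_{\min}\le\rho_Lnw^i$. By (A2.3), some subset of the same size has $\lambda_{\min}\ge(1-2/B_i)nw^i$. Letting $n\to\infty$ and then $L\to\infty$ proves the second claim. ∎
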